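# The Price of the Coverage Threshold: Summarizing and Learning Uncovered Regions Independently of the Dataset Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A query point is *uncovered* by a dataset if fewer than $k$ tuples lie within distance $\rho$ of it. We ask how much information is needed to identify the uncovered region in $[0,1]^d$ up to volume $\varepsilon$, and how this amount depends on $k$. Fix $d\ge2$, let $\rho$ and $\varepsilon$ be below constants depending only on $d$, and put $M=k\rho^{-d}\varepsilon^{-(d-1)/2}$.

In the worst case over datasets of all sizes, we show that $\Theta(M)$ tuples must be kept. Up to a factor of $O(\log 2k)$, the region takes $M$ bits to describe and $M/\varepsilon$ uniformly random labeled queries to learn. The largest possible area of its border is $\Theta(k/\rho)$. The lower bounds use datasets whose neighbor count is nearly constant on an entire box, which we obtain by extending an identity of Archimedes.

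## KEYWORDS

Data Coverage; Sample Complexity; Coresets; Multiple Coverings

## 1 INTRODUCTION

A prediction deserves a warning when the training data contains few examples resembling the query. For continuous attributes, Asudeh, Shahbazi, Jin, and Jagadish [5] formalized this with a radius $\rho$ and a threshold $k$. Since the training data may be unavailable at query time, they compute the uncovered region in advance. Beyond two dimensions, they label uniformly random queries and train a classifier until its error is at most $\varepsilon$.

Their bound on the number of labeled queries is proportional to $n^{\lfloor d/2\rfloor}k^{\lceil d/2\rceil+1}$ for a dataset of $n$ tuples. Yet in one of their experiments, the number needed *fell* as $n$ grew. This suggests that the right bound does not involve $n$. It also raises a question that, to our knowledge, has not been asked: *what does the threshold $k$ cost?*

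One might expect it to cost nothing. A large threshold aggregates many tuples, and the distance to the $k$-th nearest neighbor can be approximated in space roughly $n/k$, which decreases with $k$ [13]. We show that in the worst case the cost is linear in $k$, up to a logarithm. Tuples can be placed so that, as a query moves, they enter its neighborhood at the same rate as they leave. The count then stays close to $k$, and coverage depends on the fine positions of individual tuples.

**Summary of contributions.** Fix $d\ge2$. Let $k\ge1$ be arbitrary, $\rho\le1/10$, and $\varepsilon\le\varepsilon_0(d)$, and put
$$M=k\,\rho^{-d}\,\varepsilon^{-(d-1)/2}.$$

- Every dataset has $O(M)$ tuples that reproduce its uncovered region up to volume $\varepsilon$. To the same accuracy, the region can be stored in $O(M\log 2k)$ bits, and learned with constant confidence from $O(M\log(2k)/\varepsilon)$ uniform samples. (§ 3)
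- We construct datasets with a nearly constant neighbor count on a box, and deduce that the largest area of the border is $\Theta(k/\rho)$. (§ 4)
- We prove worst-case lower bounds of $\Omega(M)$ bits, $\Omega(M/\varepsilon)$ uniform samples, and $\Omega(M)$ distinct tuples. The last holds even if the tuples kept may carry arbitrary positive integer weights. (§ 5)

These are bounds on information. We make no claim about running time, and we do not optimize the constants.

## 2 PROBLEM DEFINITION

### 2.1 Data and Coverage Model

A dataset $\mathcal D$ is a finite multiset of points of $[0,1]^d$, called tuples. A tuple is a *neighbor* of $q$ if its Euclidean distance from $q$ is at most $\rho$. Let $N_{\mathcal D}(q)$ be the number of neighbors of $q$.

**Definition 1 (Uncovered Region [5]).** *The uncovered region is $\mathcal U(\mathcal D)=\{q\in[0,1]^d: N_{\mathcal D}(q)<k\}$. Its border is the part of its boundary in the interior of the cube. The error of an approximation is the volume of its symmetric difference with $\mathcal U(\mathcal D)$.*

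### 2.2 Problem Formulation

In both problems, $d,k,\rho,\varepsilon$ are known.

**Problem 1 (Summarization).** *Given $\mathcal D$, produce a small summary that determines a region of error at most $\varepsilon$. The summary is either a bit string, or a sub-multiset $\mathcal S\subseteq\mathcal D$ (a coreset) representing $\mathcal U(\mathcal S)$.*

**Problem 2 (Learning).** *Given only independent uniform points of $[0,1]^d$, labeled as covered or uncovered, output a region of error at most $\varepsilon$ with probability at least $1-\phi$.*

All constants, including $C$ and those hidden in asymptotic notation, depend only on $d$. We assume $\rho\le1/10$ throughout. In the proofs we rescale so that the radius is $1$ and the cube is $[0,R]^d$, where $R=1/\rho$. Errors are then fractions of the cube. We write points as $(u,z)\in\mathbb R^{d-1}\times\mathbb R$ and call the last direction vertical.

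## 3 SUMMARIZING THE UNCOVERED REGION

### 3.1 From Spheres to Graphs

Partition the cube into $O(R^d)$ congruent cubical cells of diameter at most $1/(10d)$. Let $N_B(q)$ count the neighbors of $q$ in a cell $B$. Since
$$\min(k,N_{\mathcal D})=\min\Big(k,\sum_B\min(k,N_B)\Big),$$
it suffices to recover $\min(k,N_B)$ on $Q$ for each of the $O(R^d)$ pairs of cells $(Q,B)$ within distance $1$. If all distances between $Q$ and $B$ are at most $1$, we keep $\min(k,|\mathcal D\cap B|)$ tuples of $B$, or store that number.

Call the remaining pairs *critical*, and fix one. Choose orthonormal coordinates, independently of $\mathcal D$, in which the closures of $Q$ and $B$ contain $(0,0)$ and $(0,1)$ respectively. Both cells project into $I_0=[-\frac1{10d},\frac1{10d}]^{d-1}$. A tuple $t=(\bar t,t_d)\in B$ is a neighbor of $(u,z)\in Q$ exactly when $z\ge g_t(u)$, where
$$g_t(u)=t_d+\Gamma(u-\bar t),\qquad \Gamma(y)=-\sqrt{1-|y|^2}.$$
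For $|y|\le1/2$, the function $\Gamma$ is $1$-Lipschitz and its Hessian has eigenvalues in $[1,2]$. Hence
$$\nabla(g_t-g_{t'})(u)=H\,(\bar t'-\bar t)\tag{1}$$
for a symmetric matrix $H$, depending on $u,t,t'$, with eigenvalues in $[1,2]$.

### 3.2 Counting Heavy Types

At level $j\ge0$, partition $I_0$ into dyadic cubes of side $h_j=2^{-j}/(5d)$. Let $I$ be such a cube, with center $c_I$. The *type* of a point $t\in B$ over $I$ is
$$\big(I,\ J,\ \lfloor g_t(c_I)/h_j^2\rfloor\big),$$
where $J$ is the level-$j$ cube containing $\bar t$. By (1), points of the same type satisfy
$$|g_t-g_{t'}|=O(h_j^2)\quad\text{on } I.\tag{2}$$
The *children* of a type are the types that its points have over the $2^{d-1}$ dyadic subcubes of $I$. By (2), each type has $O(1)$ children. There are $O(1)$ types at level $0$. None of this depends on $\mathcal D$.

The first lemma is a version of Dudley's argument for convex bodies [12].

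**Lemma 1.** *Let $\mathcal A$ be a finite multiset in $B$. There are $O(h_j^{1-d})$ level-$j$ types that occur as the type over $I$ of some $t\in\mathcal A$ attaining $\min_{t'\in\mathcal A}g_{t'}(u)$ at some $u\in I$.*

*Proof.* Take two such pairs $(u,t)$ and $(u',t')$. Put $f=g_t-g_{t'}$, $\alpha=u'-u$, and $\beta=\bar t'-\bar t$. Then $f(u)\le0\le f(u')$. Integrating (1) from $u$ to $u'$ gives $\langle\alpha,H\beta\rangle\ge0$ for a symmetric $H$ with eigenvalues in $[1,2]$. Therefore
$$2|\alpha+\beta|^2\ge\langle\alpha+\beta,H(\alpha+\beta)\rangle\ge|\alpha|^2+|\beta|^2 .$$
So the pairs for which $u+\bar t$ lies in a given cube of side $h_j$ produce only $O(1)$ choices of $(I,J)$. The range of $u+\bar t$ is covered by $O(h_j^{1-d})$ such cubes.

If two pairs share $(I,J)$, then $f$ vanishes somewhere in $I$ and $|\nabla f|=O(h_j)$. Thus $|f(c_I)|=O(h_j^2)$, which leaves $O(1)$ choices for the third entry. □

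At each $u$, order the tuples in $B$ by increasing $g_t(u)$, breaking ties by index. The first $k$ are *low at $u$*. A tuple is a *member* of its type over $I$ if it is low at some $u\in I$. A type is *heavy* if it has at least $k$ members, and *light* otherwise. We count heavy types by Clarkson–Shor sampling [10].

**Lemma 2.** *There are $O(h_j^{1-d})$ heavy types at level $j$.*

*Proof.* Form $\mathcal A$ by sampling each tuple of $B$ independently with probability $1/(2k)$. For a heavy type, fix members $t_1,\dots,t_k$ and points $u_i\in I$ with $t_i$ low at $u_i$. Consider the event that $t_i$ is sampled, while the other $k-1$ chosen members and the at most $k-1$ predecessors of $t_i$ at $u_i$ are not. Its probability is at least $\frac1{2k}(1-\frac1{2k})^{2k-2}\ge\frac1{2ek}$.

These $k$ events are disjoint, and on each of them Lemma 1 counts the type. So every heavy type is counted with probability at least $1/(2e)$. Taking expectations proves the claim. □

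### 3.3 Building the Summary

Let $\delta$ be a small constant multiple of $\varepsilon$, and let $j^*$ be the first level with $h_{j^*}^2\le\delta$. We use levels $0,\dots,j^*$. A type is *reached* if it has level $0$ or is a child of a reached heavy type. By Lemma 2, $O(h_j^{1-d})$ types are reached at level $j$.

A tuple *stops at* $I$ if it is a member of a light type over $I$ and its types over all strict ancestors of $I$ are heavy. That light type is then reached. For any $u$, a tuple stops at no more than one cube containing $u$.

A reached heavy type of level $j^*$ is *final*. Its *band* is the set of $(u,z)$ with $u\in I$ and $\inf_t g_t(u)\le z\le\sup_t g_t(u)$, where $t$ ranges over all points of $B$ of that type. By (2), the bands have total volume $O(h_{j^*}^{1-d}\cdot h_{j^*}^{d+1})=O(\delta)$.

**Algorithm 1** SUMMARY, for one critical pair

```
1: function Build
2:     keep every tuple that stops at some cube
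3:     keep k members of every final type
4: function Query(u, z)
5:     if (u, z) lies vertically above some band then return k
6:     A ← tuples t that stop at a cube containing u and have g_t(u) ≤ z
7:     return min(k, |A|)
```

**Theorem 3.** *Let $k\ge1$ and $0<\varepsilon\le1/2$.*

*(a) Every dataset has a coreset $\mathcal S$ of $O(M)$ tuples with error at most $\varepsilon$ and $\mathcal U(\mathcal D)\subseteq\mathcal U(\mathcal S)$.*

*(b) Every dataset has a summary of $O(M\log 2k)$ bits with error at most $\varepsilon$.*

*(c) Problem 2 can be solved with $O\big((M\log 2k+\log\frac1\phi)/\varepsilon\big)$ samples.*

*Proof.* We first show that QUERY returns $\min(k,N_B(q))$ for every $q=(u,z)\in Q$ outside the bands. If line 5 applies, the $k$ kept members of that type are neighbors of $q$.

Otherwise, consider the first $\min(k,N_B(q))$ tuples at $u$. Each is low at $u$ and is a neighbor of $q$. If one of them stopped at no cube containing $u$, its type at level $j^*$ would be final, and $q$ would lie in or above that band. So all of them are in $A$. Every element of $A$ is a neighbor of $q$, so the answer is correct.

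(a) The neighbors counted above are all kept. Hence the kept tuples preserve $\min(k,N_B)$ outside the bands, and keeping further tuples of $\mathcal D$ for other pairs cannot spoil this. Each pair keeps $O(k\sum_{j\le j^*}h_j^{1-d})=O(k\delta^{-(d-1)/2})$ tuples. Summing over the pairs gives size $O(M)$ and error $O(\delta)\le\varepsilon$. The inclusion holds because $\mathcal S\subseteq\mathcal D$.

(b) Level by level, record which reached types are heavy. This determines the reached types and the bands. For each reached light type, list the fewer than $k$ tuples of that type that stop at its cube.

At level $j$, put $\eta_j=8^{j-j^*}/k$. Store $\bar t$ to precision $\eta_jh_j$ and $g_t(c_I)$ to precision $\eta_jh_j^2$. Given the type, this takes $O(\log 2k+j^*-j)$ bits. The total for the pair is
$$O\Big(\sum_{j\le j^*}k\,h_j^{1-d}\,(\log 2k+j^*-j)\Big)=O\big(k\log(2k)\,\delta^{-(d-1)/2}\big).$$
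Run QUERY on the rounded graphs. By (1), rounding moves a graph by $O(\eta_jh_j^2)$ over its cube. The answer can change only between a graph and its rounded version. These places have total volume
$$O\Big(\sum_{j\le j^*} k\eta_jh_j^2\Big)=O\Big(\sum_{j\le j^*}2^{j-j^*}\delta\Big)=O(\delta).$$
Summing over the pairs proves (b).

(c) We use the finite-cover method of Benedek and Itai [8]. By (b), there is a fixed family of $2^{O(M\log2k)}$ regions, one of which has error at most $\varepsilon/2$. Draw $s$ samples and output the member with the fewest mistakes.

By the Chernoff bound, the good member makes more than $3\varepsilon s/4$ mistakes with probability $e^{-\Omega(\varepsilon s)}$. A member of error above $\varepsilon$ makes at most that many with probability $e^{-\Omega(\varepsilon s)}$. A union bound finishes the proof. □

## 4 BALANCED DATASETS

### 4.1 A Two Dimensional Example

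Let $|x|<1$, and let $r_1,\dots,r_4$ be the distances from the origin to the unit circle around $x$ along the four half-axes. Archimedes [3] showed that $r_1^2+r_2^2+r_3^2+r_4^2=4$.

On each half-axis, place tuples at distances $\sqrt{4j/k}$ for $j=1,\dots,k$. Then $x$ has $\sum_i\lfloor kr_i^2/4\rfloor$ neighbors. So *every* point of the open unit disk has between $k-3$ and $k$ neighbors, however large $k$ is.

For the lower bounds, we need this effect in every dimension. We also need it with nearly vertical rays only, so that many copies fit side by side without interfering.

### 4.2 The Multi-Dimensional Construction

**Lemma 4.** *There are constants $\gamma,\theta_0\in(0,1/2]$ with the following property. Let $0<\theta\le\theta_0$, let $p\ge1$ be an integer, and put*
$$m=2p+1,\qquad L=m^{d-1},\qquad X=[-\gamma\theta,\gamma\theta]^{d-1}\times[-\gamma\theta^2,\gamma\theta^2].$$
*There are $2L$ disjoint segments, $L$ upper and $L$ lower, with injective parametrizations $P_\nu:[-1,1]\to\mathbb R^d$, and continuous functions $\sigma_\nu:X\to[-\frac12,\frac12]$, such that for all $x\in X$:*

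*(i) $P_\nu(s)$ is a neighbor of $x$ if and only if $s\le\sigma_\nu(x)$, and $|P_\nu(\sigma_\nu(x))-x|=1$.*

*(ii) $\big|\sum_\nu\sigma_\nu(x)\big|\le2L\theta^{2p}$.*

*(iii) $P_\nu(s)=(O(\theta),\pm1+O(\theta^2))$, with the plus sign for upper segments, and $|P_\nu'(s)|=O(\theta^2)$. Distinct upper segments are at distance $\Omega(\theta/m^2)$.*

*Proof.* We start from an identity that averages over all directions. We expand it in a series, and then move each term separately onto nearly vertical directions. The constants $C$ and $C_0$ below do not depend on $\gamma$.

*Step 1: the identity.* For a unit vector $v$, put $\mu=\langle x,v\rangle$ and $w=1-|x|^2$. The ray in direction $v$ leaves the unit ball around $x$ at distance $r_v=\mu+\sqrt{w+\mu^2}$ from the origin. Let $\lambda_v=\ln r_v$. Computing the volume of that ball in polar coordinates gives
$$\operatorname{avg}_v e^{d\lambda_v}=1,\tag{3}$$
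where the average is over the unit sphere. For $x\in X$ and small $\gamma$, we have $|\lambda_v|\le C(|\mu|+|x|^2)\le C\gamma\theta$.

*Step 2: the series.* The function $\cosh(d\operatorname{arcsinh}y)$ is even and analytic for $|y|<1$. It therefore equals $\sum_jc_jy^{2j}$, with $c_0=1$ and $|c_j|\le C4^j$. Define
$$\psi_j(\lambda)=\sinh^{2j}\lambda+d\int_0^\lambda\sinh^{2j}s\;\mathrm ds .$$
Since $e^{d\lambda}=\cosh(d\lambda)+d\int_0^\lambda\cosh(d\cdot s)\,\mathrm ds$, we have $e^{d\lambda}=\sum_jc_j\psi_j(\lambda)$ for small $|\lambda|$. The terms with $j>p$ contribute at most $(C|\lambda|)^{2p+2}$ in absolute value.

Fix $x$ and put $\Psi_j(v)=\psi_j(\lambda_v)+\psi_j(\lambda_{-v})$. The function $\psi_j$ is a linear combination of $1$, $\lambda$, and $e^{\pm2i\lambda}$ for integers $1\le i\le j$. Moreover,
$$r_vr_{-v}=w,\qquad r_v^2+r_{-v}^2=4\mu^2+2w .$$
Hence $\lambda_v+\lambda_{-v}$ does not depend on $v$. By Newton's identities, $r_v^{2i}+r_{-v}^{2i}$ is a polynomial of degree at most $i$ in $\mu^2$. So is $r_v^{-2i}+r_{-v}^{-2i}=w^{-2i}(r_v^{2i}+r_{-v}^{2i})$. Thus $\Psi_j$ agrees on the sphere with a homogeneous polynomial of degree $2j$ in $v$.

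*Step 3: nearly vertical directions.* Let $a$ range over the $L$ points of $\mathbb R^{d-1}$ whose coordinates are Chebyshev nodes $\cos\frac{(2i-1)\pi}{2m}$, $1\le i\le m$. Let $v_a$ be the unit vector in direction $(\theta a,1)$. We claim that for $0\le j\le p$ there are weights $\kappa_j(a)$, with $\kappa_0=1$ and $|\kappa_j(a)|\le(C/\theta)^{2j}$, such that
$$\operatorname{avg}_v\Phi(v)=\frac1L\sum_a\kappa_j(a)\,\Phi(v_a)\tag{4}$$
for every homogeneous polynomial $\Phi$ of degree $2j$.

Write $\Phi(\theta y,1)=\sum_{|\alpha|\le2j}\hat\Phi_\alpha T_\alpha(y)$ in products $T_\alpha$ of Chebyshev polynomials. Since $2j<m$, discrete orthogonality gives
$$\hat\Phi_\alpha=\frac{2^{|\operatorname{supp}\alpha|}}L\sum_aT_\alpha(a)\,(1+\theta^2|a|^2)^j\,\Phi(v_a).$$
By homogeneity, $\Phi(u,z)=\sum_\alpha\hat\Phi_\alpha\,z^{2j}T_\alpha(u/(\theta z))$. Averaging gives (4) with
$$\kappa_j(a)=(1+\theta^2|a|^2)^j\sum_{|\alpha|\le2j}2^{|\operatorname{supp}\alpha|}\,T_\alpha(a)\operatorname{avg}_{(u,z)}\big[z^{2j}T_\alpha(u/(\theta z))\big].$$
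The absolute values of the coefficients of $T_\alpha$ sum to at most $3^{|\alpha|}$. So each bracket is a polynomial bounded by $(3/\theta)^{2j}$ on the sphere. Also $|T_\alpha(a)|\le1$, and there are at most $(2j+1)^{d-1}$ terms. This proves the claim.

*Step 4: monotonicity.* For $v=\pm v_a$ and $x\in X$, we have $|\mu|\le d\gamma\theta^2$. Hence $|\lambda_{\pm v_a}|\le C_0\gamma\theta^2$ for some $C_0\ge1$. Put $\Lambda=2(d+1)C_0\gamma\theta^2$ and
$$F_a(\lambda)=-1+\sum_{j=0}^pc_j\kappa_j(a)\psi_j(\lambda).$$
The weights are large and may be negative, but $\psi_j$ vanishes to order $2j$ at zero. Indeed, $\psi_0'=d$, while $|\psi_j'|\le C^j\Lambda^{2j-1}$ on $[-\Lambda,\Lambda]$ for $j\ge1$. On this interval,
$$|F_a'-d|\le\sum_{j\ge1}C^j\gamma^{2j-1}\theta^{2j-2}\le1$$
once $\gamma$ is small. So $F_a(0)=0$ and $1\le F_a'\le d+1$. For $\nu=(a,\pm)$, we may therefore define
$$P_\nu(s)=\pm\exp\big(F_a^{-1}(\Lambda s)\big)\,v_a,\qquad\sigma_\nu(x)=F_a\big(\lambda_{\pm v_a}(x)\big)/\Lambda .$$
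Then $|\sigma_\nu|\le1/2$, and (i) holds because $F_a$ is increasing.

By (4), then (3) and the tail bound of Step 2,
$$\frac\Lambda{2L}\Big|\sum_\nu\sigma_\nu(x)\Big|=\Big|-1+\frac12\sum_{j\le p}c_j\operatorname{avg}_v\Psi_j\Big|\le(C\gamma\theta)^{2p+2}\le\Lambda\theta^{2p}$$
for small $\gamma$. This is (ii).

The first two claims of (iii) follow from the formula for $P_\nu$. For the last, distinct Chebyshev nodes differ by at least $4/m^2$, so $|v_a-v_{a'}|=\Omega(\theta/m^2)$. Finally, $|rv_a-r'v_{a'}|^2\ge rr'|v_a-v_{a'}|^2$ for $r,r'>0$. □

We decrease $\theta_0$ below whenever needed. In particular, (1) applies over the base of $X$ to points of the upper segments.

### 4.3 Packing Copies

A *gadget* is the box $X$ together with a multiset of tuples on the segments of Lemma 4. Take the horizontal planes $z=3,6,9,\dots$ with $z\le R-2$. On each plane, center a gadget at every point of a grid of spacing $C_1\theta$ in $[1,R-1]^{d-1}$. All tuples lie in the cube, and the number of gadgets is
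$$n_g=\Theta(R^d\theta^{1-d}).$$

For a large constant $C_1$, no tuple of one gadget is a neighbor of a point in the box of another. Across planes, the vertical distance exceeds $1$. Within a plane, (iii) shows that the squared distance is at least $1-C\theta^2+(C_1-C)^2\theta^2>1$.

### 4.4 The Area of the Border

**Theorem 5.** *For every $k\ge1$ and $\rho\le1/10$, the supremum over datasets of the $(d-1)$-dimensional area of the border is $\Theta(k/\rho)$.*

*Proof.* After rescaling, the claim is that the area is $\Theta(kR^d)$.

For a critical pair, $\min(k,N_B)$ is locally constant away from the graphs of the $k$ smallest order statistics of the functions $g_t$. Each such graph is $1$-Lipschitz and has area $O(1)$. The faces of the cells have total area $O(R^d)$. This gives the upper bound.

For bounded $k$, the lower bound follows by taking $k$ copies of each point of a grid of spacing $3$. For large $k$, apply Lemma 4 with $p=1$ and $\theta=\min(\theta_0,1/k)$, so that $L=3^{d-1}$. Let $K=\lfloor k/(4L)\rfloor$ and place tuples at $P_\nu(j/K)$ for all integers $|j|\le K$. A point $x\in X$ has $\sum_\nu(\lfloor K\sigma_\nu(x)\rfloor+K+1)$ neighbors. By (ii), this count takes at most $2L+3$ values, all at most $k$.

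For an upper segment, (i) gives $z=g_{P_\nu(\sigma_\nu(x))}(u)$ at $x=(u,z)$. Along a vertical chord of $X$, the coordinate $z$ changes by $2\gamma\theta^2$. Since $|P_\nu'|=O(\theta^2)$, the value $\sigma_\nu$ changes by $\Omega(1)$. The chord therefore crosses $\Omega(k)$ of the unit spheres around the tuples.

On almost every chord, the crossings are distinct and each changes the count by one. By pigeonhole, there is an $i\le k$ such that an average chord has $\Omega(k)$ crossings between the counts $i-1$ and $i$. Add $k-i$ copies of one point $P_\nu(-1)$, which is a neighbor of all of $X$. These crossings now lie on the border, so its area in $X$ is $\Omega(k\theta^{d-1})$. Packing $n_g$ copies gives $\Omega(kR^d)$. □

## 5 LOWER BOUNDS

### 5.1 Hiding Information in One Box

The proof of Theorem 5 let $\theta$ shrink with $k$. Here $\theta$ will be dictated by $\varepsilon$, so we use polylogarithmically many segments instead. A label then depends on many hidden bits at once, and we must show that the labels still carry $\Omega(k)$ information.

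Write $\mathcal I$ for mutual information, in nats. We use two standard facts [11]. First, $\sum_i\mathcal I(b_i;Z)\le\mathcal I(b;Z)$ when the components $b_i$ of $b$ are independent. Second, for a uniform sign $b_i$, Pinsker's inequality gives $\mathbb E\big[\mathbb E[b_i\mid Z]^2\big]\le2\,\mathcal I(b_i;Z)$.

**Lemma 6.** *There is a constant $c_*>0$ such that, for all $k\ge1$ and $0<\theta\le\theta_0$, there is a family of gadgets indexed by sign vectors $b$ with the following properties. Each has at most $2k$ tuples, drawn from a fixed set of $O(k)$ positions. If $b$ is uniform and $\mathcal I(b;Z)\le c_*k$, then every classifier determined by $Z$ mislabels, in expectation, at least a $c_*$ fraction of $X$.*

*Proof.* First let $k\ge k_0$, a large constant. Apply Lemma 4 with $p=\lceil\log_2k\rceil$, and put $K=\lfloor k/(2L)\rfloor$. Thus $m$ and $L$ tend to infinity but are polylogarithmic in $k$. Norms and inner products below refer to the uniform probability measure on $X$.

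*Step 1: the gadget.* Choose offsets $\omega_\nu\in[0,1)$. For each segment $\nu$ and integer $|j|\le K-2$, place a tuple at
$$P_\nu\big((j+\omega_\nu-b_{\nu,j}/2)/K\big).$$
Here $b_{\nu,j}=\pm1$ on upper segments and $b_{\nu,j}=0$ on lower ones. Put $y_\nu(x)=K\sigma_\nu(x)-\omega_\nu$, and let $j_\nu(x)$ be the nearest integer.

By (i), for almost every $x$, the number of neighbors on segment $\nu$ is
$$K-\tfrac32+y_\nu+\xi_\nu+\tfrac12b_{\nu,j_\nu}.$$
The rounding term is $\xi_\nu=j_\nu-y_\nu$ on upper segments and $\xi_\nu=\lfloor y_\nu\rfloor+\frac12-y_\nu$ on lower ones. For fixed $x$ and independent uniform offsets, the $\xi_\nu$ are independent and uniform on $[-\frac12,\frac12]$. We can therefore fix offsets with $\|\sum_\nu\xi_\nu\|^2\le L/6$.

Add $\lfloor k-2L(K-\frac32)+\sum_\nu\omega_\nu\rfloor$ copies of one point $P_\nu(-1)$. There are now at most $2k$ tuples. By (ii), $K|\sum_\nu\sigma_\nu|\le1$. Hence the neighbor count is
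$$k+\tfrac12\big(Y(x)-\Delta(x)\big),\qquad Y(x)=\sum_{\nu\text{ upper}}b_{\nu,j_\nu(x)},$$
where $\Delta$ does not depend on $b$ and $|\Delta+2\sum_\nu\xi_\nu|\le4$. For large $k_0$, it follows that $\|\Delta\|^2\le0.7L$.

*Step 2: the labels correlate with $Y$.* Let $\ell(x)=1$ if $x$ is covered, that is, if $Y(x)\ge\Delta(x)$. Otherwise let $\ell(x)=-1$. For fixed $x$, the variable $Y$ is a sum of $L$ independent signs. Pairing $Y$ with $-Y$ gives
$$\mathbb E[Y\ell]\ge\mathbb E\big[|Y|\,\mathbf 1_{|Y|>|\Delta|}\big].$$
By Markov's inequality, $\Delta^2\le0.8L$ on at least $1/8$ of $X$. Since $\mathbb EY^4\le3L^2$, the Paley–Zygmund inequality gives $\Pr(Y^2>0.8L)\ge1/75$. Therefore
$$\mathbb E\langle Y,\ell\rangle\ge\sqrt L/700.\tag{5}$$

*Step 3: shells overlap little.* For an upper index $i=(\nu,j)$, define the shell $S_i=\{x\in X:j_\nu(x)=j\}$. Then $Y=\sum_ib_i\mathbf 1_{S_i}$. Let $G_{ii'}$ be the measure of $S_i\cap S_{i'}$. Almost every point lies in exactly $L$ shells, so $\sum_{i,i'}G_{ii'}=L^2$. We claim that
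$$G_{ii}=O(1/K),\qquad G_{ii'}=O(m^2/K^2)\quad(i\ne i').\tag{6}$$

Fix $x_0\in S_i$ and put $t=P_\nu(\sigma_\nu(x_0))$. On $S_i$, the function $\sigma_\nu$ varies by at most $1/K$. By (i) and (iii), every $(u,z)\in S_i$ satisfies $|z-g_t(u)|=O(\theta^2/K)$. Since $X$ has height $2\gamma\theta^2$, this gives the first bound.

Shells of the same segment are disjoint. For shells of different segments, take $x_0$ in both and define $t,t'$ as above. Both lie on the unit sphere around $x_0$, near its top. So $|\bar t-\bar t'|\ge|t-t'|/2=\Omega(\theta/m^2)$. By (1), $g_t-g_{t'}$ has derivative $\Omega(\theta/m^2)$ in the direction of $\bar t'-\bar t$.

On the projection of $S_i\cap S_{i'}$, we have $|g_t-g_{t'}|=O(\theta^2/K)$. The projection thus occupies an $O(m^2/K)$ fraction of the base of $X$. Over each of its points, the intersection occupies an $O(1/K)$ fraction of the height. This proves (6).

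*Step 4: little information gives little correlation.* Put $\beta=\mathbb E[b\mid Z]$ and $\Sigma=\mathbb E[\beta\beta^{\mathsf T}]$, using upper indices only. The two standard facts give $\operatorname{tr}\Sigma\le2\,\mathcal I(b;Z)$. By Jensen's inequality, the eigenvalues of $\Sigma$ lie in $[0,1]$. Hence $\sum_{i,i'}\Sigma_{ii'}^2\le2LK$.

By (6), $\sum_{i\ne i'}G_{ii'}^2=O(m^2L^2/K^2)$. Applying Cauchy–Schwarz to the off-diagonal terms gives
$$\mathbb E\big\|\mathbb E[Y\mid Z]\big\|^2=\sum_{i,i'}G_{ii'}\Sigma_{ii'}\le CL\Big(\frac{\mathcal I(b;Z)}k+m\sqrt{L/K}\Big).$$
For small $c_*$ and large $k_0$, this is at most $L/1400^2$.

Now let $f:X\to\{\pm1\}$ be determined by $Z$, and let $\tau$ be the expected fraction of $X$ that it mislabels. Then
$$\mathbb E\langle Y,\ell\rangle=\mathbb E\langle\mathbb E[Y\mid Z],f\rangle+\mathbb E\langle Y,\ell-f\rangle\le\frac{\sqrt L}{1400}+2\sqrt{L\tau}.$$
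With (5), this gives $\tau\ge2800^{-2}$, and we take $c_*\le2800^{-2}$.

*Small $k$.* For $k<k_0$, use one sign $b$. Place $k$ copies of a point $P_\nu(-1)$ if $b=1$, and nothing otherwise. Every label in $X$ equals $b$. If $c_*\le1/(8k_0)$, then $\mathcal I(b;Z)\le1/8$, so $\mathbb E|\beta|\le1/2$. Every guess then errs with probability at least $(1-\mathbb E|\beta|)/2\ge1/4$. □

### 5.2 Filling the Cube

**Theorem 7.** *There is a constant $\varepsilon_0>0$ such that the following hold for all $k\ge1$, $\rho\le1/10$, and $0<\varepsilon\le\varepsilon_0$, in the worst case over datasets of $O(M)$ tuples.*

*(a) A summary with error at most $\varepsilon$ needs $\Omega(M)$ bits.*

*(b) Problem 2 with $\phi=1/3$ needs $\Omega(M/\varepsilon)$ samples.*

*(c) A coreset with error at most $\varepsilon$ needs $\Omega(M)$ distinct tuples, even if each chosen tuple may be given an arbitrary positive integer multiplicity.*

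*Proof.* Pack $n_g$ gadgets from Lemma 6 as in § 4.3, with independent uniform signs. Let $b$ be the vector of all signs. The boxes fill a fraction $V=\Theta(\theta^2)$ of the cube. Choose $\theta=\Theta(\sqrt\varepsilon)$ so that $c_*V\ge100\varepsilon$. For small $\varepsilon_0$, we have $\theta\le\theta_0$. Also $kn_g=\Theta(M)$.

We add fixed tuples so that labels away from the planes reveal nothing. Let $W$ be the set of points of the cube at distance at least $1+\theta^2$ from every plane. Add $k$ copies of each point of a $1$-net of $W$. Do the same for a $\theta$-net of each horizontal section of the cube at distance exactly $1+\theta^2$ from a plane. None of these tuples is a neighbor of a point in a box.

Every point at distance at least $2\theta^2$ from all planes is now covered. It either lies in $W$, or is within squared distance $(1-\theta^2)^2+\theta^2\le1$ of a point of a $\theta$-net. Hence labels depend on $b$ only in slabs that fill an $O(\varepsilon)$ fraction of the cube. The dataset has $O(M)$ tuples, drawn from a fixed set of $O(M)$ positions.

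Suppose that $\mathcal I(b;Z)\le c_*kn_g/2$. By independence, $Z$ has information at most $c_*k$ about each of at least half of the gadgets. By Lemma 6, any region determined by $Z$ then satisfies
$$\text{expected error inside the boxes}\ \ge\ c_*V/2\ \ge\ 50\varepsilon.\tag{7}$$
So any $Z$ for which the first inequality fails has $\mathcal I(b;Z)=\Omega(M)$.

(a) Let $Z$ be the summary. It violates (7), so its entropy is $\Omega(M)$.

(b) Suppose a learner uses $s$ samples. Run it independently $r$ times, for a large odd constant $r$, and take the pointwise majority. With probability at least $1-c_*/4$, at least $0.6r$ runs succeed. In that event, wherever the majority errs, at least $0.1r$ successful runs err. The majority then has error at most $10\varepsilon$. Its expected error inside the boxes is therefore at most $10\varepsilon+c_*V/4<c_*V/2$.

Let $Z$ consist of all samples, labels, and random choices. By (7), $\mathcal I(b;Z)=\Omega(M)$. The sample locations and random choices are independent of $b$, and only labels in the slabs can vary. So $\mathcal I(b;Z)=O(s\varepsilon)$, and $s=\Omega(M/\varepsilon)$.

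(c) Suppose $s\ge1$ distinct tuples always suffice. Regard the weighted coreset as a dataset and apply Theorem 3(a) to it. This gives a multiset $Z$ with error at most $2\varepsilon$, at most $s$ distinct tuples, and total size $O(M)$.

Let the integer $M'=\Theta(M)$ bound both this size and the number of possible positions. We may assume $s\le M'$. The multiset $Z$ is determined by its support and by the partial sums of its multiplicities. It therefore takes at most $(eM'/s)^{2s}$ values. By (7), $2s\ln(eM'/s)=\Omega(M')$, which forces $s=\Omega(M)$. □

Repeating a tuple of the nets does not change the uncovered region. The lower bounds therefore also hold for every prescribed dataset size $n\ge CM$.

## 6 RELATED WORK

Continuous coverage and the sampling approach are due to Asudeh et al. [5]. Shahbazi and Asudeh [16] later replaced the binary warning with reliability scores. The VC-dimension bound of [5] can be lowered to $O(n\log n)$ for fixed $d$ by the general bound for threshold networks [6], but this still grows with $n$.

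The exponent $(d-1)/2$ is classical for convex sets [9, 12], and the corresponding learning rate is familiar in set estimation [14]. Arias-Castro et al. [4] obtain error $O(s^{-2/(d+1)})$ from $s$ samples when a ball of fixed radius rolls freely on both sides of the boundary. We do not claim these exponents as new. Uncovered regions need not satisfy the rolling condition, and our subject is the dependence on $k$.

The closest predecessor of Theorem 3(a) is the robust kernel of Agarwal, Har-Peled, and Yu [1]. It preserves directional widths with $k$ outliers, to relative error $\eta$, using $O(k/\eta^{(d-1)/2})$ points. Theorem 3(a) is its analogue for balls and volume error. Our main additions are the encoding with $O(\log2k)$ bits per tuple on average, the balanced datasets, and the lower bounds for arbitrary representations.

Har-Peled and Kumar [13] approximate the $k$-th nearest neighbor distance in space $\tilde O(n/k)$. Alonso [2] approximates the multicover bifiltration in size linear in $n$, independently of $k$. Both allow a fixed relative error in the radius, which does not by itself control the volume error at a prescribed radius. Mérigot [15] proves lower bounds for approximating the related $k$-distance function with few sites.

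Independent local perturbations, as in Lemma 6, are a standard device of discrepancy theory [7]. The identity in § 4.1 also underlies the pizza theorem. We are not aware of an earlier version of Lemma 4.

## 7 EXTENSIONS AND FUTURE WORK

**The remaining logarithm:** The bounds on coreset size and border area are tight up to constants. For bits and samples, a factor of $\log 2k$ separates the upper and lower bounds, and we have not been able to close it.

**Efficient learning:** The learner of Theorem 3(c) searches an exponentially large family. We do not know whether a polynomial-time learner achieves the same bound.

**Other query distributions:** Theorem 3 holds for any query density bounded by $A$, after replacing $\varepsilon$ by $\varepsilon/A$ in $M$, because the probability of a set is then at most $A$ times its volume. Our results do not address unbounded densities or growing dimension.

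## 8 CONCLUSION

In fixed dimension and under uniform queries, the information needed to approximate the uncovered region is bounded independently of the dataset size. The coverage threshold does have a price. In the worst case, the border area and the coreset size grow linearly with $k$. So do the description length and the number of samples, up to a factor of $\log 2k$.
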